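# A short proof of the infinite-dimensional limit of the Subset Simulation sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation estimates small failure probabilities using samples from an independent-component Metropolis algorithm. Au and Patelli represented each standard Gaussian input as a normalized sum of hidden Gaussian variables. For symmetric proposal densities of finite variance, they found that the candidate in one transition, given the current sample, becomes Gaussian as the number of hidden variables grows. We give a short proof of this theorem. It rests on the observation that a Metropolis jump for a Gaussian target is a non-increasing function of its starting point. The conditional distribution is then squeezed between two averages, both of which converge by the ordinary Central Limit Theorem. A single integral gives the limiting mean and variance. The proof holds at every value of the current sample and for every symmetric proposal density, with no moment condition.

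**Keywords:** Central Limit Theorem, Hidden variables, Markov Chain Monte Carlo, Monotonicity, Subset Simulation

## 1. Introduction

Risk assessment often calls for the probability of an event too rare to be observed by direct simulation. In the usual formulation the uncertain input is a vector $\mathbf X=[X_1,\dots,X_n]$ of i.i.d. (independent and identically distributed) standard Gaussian variables. Failure occurs when $\mathbf X$ lies in a Borel set $F$ of small positive probability. We write $\phi$ and $\Phi$ for the standard Gaussian PDF (probability density function) and CDF (cumulative distribution function), and $I(\cdot)$ for the indicator function.

### 1.1. Subset Simulation and conditional samples

Subset Simulation [1] approaches a rare event through nested events, each reasonably likely given the one before. At each level it needs samples conditional on a failure event. These come from Markov Chain Monte Carlo (MCMC). With a proposal PDF $p_i^*$ symmetric about zero for each component, one transition from $\mathbf x\in F$ is as follows.

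**Algorithm I (independent-component MCMC)**

*Step I.* Independently for each $i$, draw $W_i$ from $p_i^*$. Set $X_i'=x_i+W_i$ with probability $\min\{1,\phi(x_i+W_i)/\phi(x_i)\}$, and $X_i'=x_i$ otherwise.

*Step II.* Move to the candidate $\mathbf X'$ if it lies in $F$. Otherwise stay at $\mathbf x$.

Au and Patelli [2] applied this algorithm to $m$ hidden variables per component and let $m\to\infty$. They arrived at the following algorithm, whose constants $a_i$ and $s_i$ are determined by $p_i^*$.

**Algorithm II (limiting algorithm)**

*Step I.* Draw the $X_i'$ as independent Gaussian variables with means $a_ix_i$ and variances $s_i^2$.

*Step II.* As in Algorithm I.

Papaioannou et al. [3] proposed Algorithm II independently, and Au [4] studied a matrix version. The same proposal is known elsewhere as preconditioned Crank–Nicolson [5]. These works start from a Gaussian candidate. The only derivation known to us of this candidate as a limit of Algorithm I is that of [2].

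### 1.2. Objectives and key findings

Our objective is a simpler proof of this limit. The difficulty is that the hidden variables become dependent once their sum is fixed. In [2] their one- and two-variable conditional PDFs are expanded in powers of $m^{-1/2}$, and three conditional moments are evaluated asymptotically. A Central Limit Theorem (CLT) for correlated variables is then invoked, assuming that the proposal has finite variance.

Here we take the limit first and condition afterwards. Before conditioning, the hidden variables and their candidates form i.i.d. pairs, so the ordinary CLT applies. Joint convergence does not by itself imply conditional convergence. Classical results bridge this gap by Fourier analysis [6][7]. Nerman [8] showed that stochastic monotonicity also suffices, and Janson [9] combined that principle with the CLT in several applications. Section 4.3 is an instance of Nerman's principle, proved directly.

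Our contribution is to notice that the displacement $X_i'-X_i$ has the required monotonicity. This removes the expansions, the conditional moments, the CLT for correlated variables and the finite-variance assumption.

Section 2 sets up the problem, Section 3 states the theorem and Section 4 contains its entire proof. The Appendix, which that proof does not use, strengthens the convergence to total variation.

## 2. Equivalent problem with hidden variables

Step I treats the components independently, so we consider one of them and drop the index $i$. For $j=1,\dots,m$, let $Z_j$ be standard Gaussian, $W_j$ have PDF $p^*$ and $U_j$ be uniform on $(0,1)$, all mutually independent. Started from $z$, the $j$-th hidden variable makes the jump

$$D_j(z)=W_j\,I\!\left(U_j\le\frac{\phi(z+W_j)}{\phi(z)}\right).\tag{1}$$

The current sample and the candidate are

$$X=\frac1{\sqrt m}\sum_{j=1}^m Z_j,\qquad X'=\frac1{\sqrt m}\sum_{j=1}^m Z_j',\qquad\text{where } Z_j'=Z_j+D_j(Z_j).\tag{2}$$

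The residuals $R_j=Z_j-X/\sqrt m$ are jointly Gaussian with $X$ and uncorrelated with it, so their vector is independent of $X$. Conditioning on $X=x$ therefore means replacing $Z_j$ by $R_j+x/\sqrt m$. This defines the conditional distribution for every real $x$, and it is the same one as in [2]. Given $X=x$, the displacement $X'-X$ is thus distributed as

$$\Delta_m(x)=\frac1{\sqrt m}\sum_{j=1}^m D_j\!\left(R_j+\frac{x}{\sqrt m}\right).\tag{3}$$

Requiring the current sample to lie in $F$ does not affect the residuals, because failure depends on $\mathbf X$ alone.

## 3. Limiting distribution of candidate

The following is the main result of [2] (its equations (8)–(13)), without the finite-variance assumption.

**Theorem.** *Let $p^*$ be any PDF symmetric about zero, and put*

$$\kappa=\int_0^\infty w^2\,\Phi(-w/2)\,p^*(w)\,dw,\qquad a=1-2\kappa,\qquad s=\sqrt{4\kappa-4\kappa^2}.\tag{4}$$

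*(i) The constants satisfy $0<\kappa<1$, $-1<a<1$, $0<s\le1$ and $a^2+s^2=1$.*

*(ii) For all real $x$ and $y$,*

$$\lim_{m\to\infty}P(X'\le y\mid X=x)=\Phi\!\left(\frac{y-ax}{s}\right).\tag{5}$$

*That is, the limiting conditional distribution has the PDF*

$$q(y\mid x)=\frac1{\sqrt{2\pi}\,s}\exp\!\left[-\frac{(y-ax)^2}{2s^2}\right].\tag{6}$$

*(iii) Detailed balance holds: $q(y\mid x)\phi(x)=q(x\mid y)\phi(y)$.*

As in [2], the theorem concerns one transition, and the convergence is in distribution. For finite $m$ the conditional distribution has an atom at $x$, since all $m$ proposals may be rejected.

### 3.1. Justification for Algorithm II

Given $\mathbf X=\mathbf x$, the components of the candidate are independent. By (5), the candidate converges in distribution to the law with PDF $q(\mathbf y\mid\mathbf x)=\prod_i q_i(y_i\mid x_i)$. This is Step I of Algorithm II, and Step II is the same in both algorithms.

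Write $\phi(\mathbf x)=\prod_i\phi(x_i)$ and start Algorithm II from the target PDF $\phi(\mathbf x)I(\mathbf x\in F)/P(F)$. Accepted moves from $\mathbf x$ to $\mathbf y$ have density

$$q(\mathbf y\mid\mathbf x)\,\phi(\mathbf x)\,I(\mathbf x\in F)\,I(\mathbf y\in F)/P(F).$$

By (iii) this is symmetric in $\mathbf x$ and $\mathbf y$. Rejected moves leave the state unchanged. Hence Algorithm II satisfies detailed balance for the distribution conditional on failure.

## 4. Derivation of limiting behavior

We first find the joint limit of $X$ and $X'$. We then show that the displacement is monotone and use this to condition on $X=x$.

### 4.1. Joint distribution

Consider one pair $(Z_j,Z_j')$, without conditioning. Accepted moves from $z$ to $z'$ have density $p^*(z'-z)\min\{\phi(z),\phi(z')\}$, which is symmetric in $z$ and $z'$. Rejected moves have $Z_j'=Z_j$. So $Z_j'$, like $Z_j$, is standard Gaussian.

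For $w\ne0$ the curves $\phi(z)$ and $\phi(z+w)$ cross only at $z=-w/2$. The area under their minimum consists of two Gaussian tails and equals $2\Phi(-|w|/2)$. This is the probability of accepting a step $w$, an expression familiar from optimal scaling [10]. Therefore

$$E[(Z_j'-Z_j)^2]=\int_{-\infty}^{\infty}2w^2\,\Phi(-|w|/2)\,p^*(w)\,dw=4\kappa.\tag{7}$$

The left side equals $2-2E[Z_jZ_j']$, so $E[Z_jZ_j']=a$. Also, for $w\neq0$,

$$0<2w^2\,\Phi(-|w|/2)=E\big[w^2\,I(|w|<2|Z_j|)\big]<E[4Z_j^2]=4 .$$

Hence $0<\kappa<1$ by (7). The rest of (i) follows from (4).

The pairs $(Z_j,Z_j')$ are i.i.d. with zero means, unit variances and covariance $a$. By the ordinary bivariate CLT, $(X,X')$ converges in distribution to $(G,\,aG+sH)$, where $G$ and $H$ are independent standard Gaussian variables. Equivalently,

$$(X,\;X'-X)\ \longrightarrow\ (G,\;-2\kappa G+sH)\quad\text{in distribution.}\tag{8}$$

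### 4.2. Monotonicity of displacement

Fix $W_j$ and $U_j$, and let $z$ increase. The ratio in (1) equals $\exp(-W_jz-W_j^2/2)$.

- If $W_j>0$, the ratio decreases, so $D_j(z)$ can only drop from $W_j$ to $0$.
- If $W_j<0$, the ratio increases, so $D_j(z)$ can only drop from $0$ to $W_j$.

Thus each $D_j$ is non-increasing, and by (3) so is $\Delta_m$. For any fixed $t$ it follows that

$$g_m(x)=P(X'-X\le t\mid X=x)=P(\Delta_m(x)\le t)$$

is non-decreasing in $x$.

### 4.3. Conditional distribution

Let $g(x)=P(-2\kappa x+sH\le t)=\Phi((t+2\kappa x)/s)$, which is continuous and increasing. The limit in (8) has a PDF because $s>0$. So for every interval $J$,

$$\int_J g_m\,\phi=P(X\in J,\ X'-X\le t)\ \longrightarrow\ P(G\in J,\ -2\kappa G+sH\le t)=\int_J g\,\phi .$$

Fix $x$ and $\delta>0$, and take $J=[x,x+\delta]$. By monotonicity,

$$g_m(x)\ \le\ \frac{\int_J g_m\,\phi}{\int_J\phi}\ \longrightarrow\ \frac{\int_J g\,\phi}{\int_J\phi}\ \le\ g(x+\delta).$$

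The interval $J=[x-\delta,x]$ gives the corresponding lower bound, so

$$g(x-\delta)\le\liminf_{m\to\infty}g_m(x)\le\limsup_{m\to\infty}g_m(x)\le g(x+\delta).$$

Letting $\delta\to0$ gives $g_m(x)\to g(x)$. With $t=y-x$ this is (5), which proves (ii).

### 4.4. Detailed balance

Since $a^2+s^2=1$,

$$q(y\mid x)\,\phi(x)=\frac1{2\pi s}\exp\!\left[-\frac{x^2-2axy+y^2}{2s^2}\right].\tag{9}$$

This is symmetric in $x$ and $y$, which proves (iii) and completes the proof. ∎

## 5. Conclusions

The one-transition limit of Au and Patelli follows from the ordinary CLT and the monotonicity of the Metropolis jump, for any symmetric proposal PDF. The proof also explains the constants. The quantity $4\kappa$ is the mean squared jump of one hidden variable, and $a$ is the correlation between that variable and its candidate. The relation $a^2+s^2=1$ holds because a Metropolis step preserves unit variance.

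## 7. Appendix. Convergence in total variation

This appendix goes beyond the convergence derived in [2]. For any symmetric proposal PDF and every real $x$, we show that

$$d_m(x)=\sup_{A\text{ Borel}}\left|P(X'\in A\mid X=x)-\int_A q(y\mid x)\,dy\right|\ \longrightarrow\ 0.\tag{10}$$

We use Prohorov's form of the CLT [11, Theorems 2.2 and 2.5]: *if i.i.d. random vectors have zero mean, finite second moments and a law with a non-zero absolutely continuous component, then the sum of $m$ of them divided by $\sqrt m$ converges in total variation to the centered Gaussian law with the same covariance.*

The accepted moves in Section 4.1 supply such a component for $(Z_j,Z_j')$. The law of $(X,X')$ and its limit share the first marginal $\phi$, so their total variation distance is the average of the conditional distances. Hence

$$\varepsilon_m=\int d_m(u)\,\phi(u)\,du\ \longrightarrow\ 0 .$$

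To pass to a fixed $x$, let $m\ge2$ and split the hidden variables into blocks of sizes $k=\lfloor m/2\rfloor$ and $l=m-k$. Put $\alpha=\sqrt{k/m}$ and $\beta=\sqrt{l/m}$, both of which exceed $1/2$. Let $(S,S')$ and $(T,T')$ be the normalized sums (2) for the two blocks. Then

$$X=\alpha S+\beta T,\qquad X'=\alpha S'+\beta T'.$$

The variable $V=\beta S-\alpha T$ is standard Gaussian, and $X$, $V$ and the two vectors of within-block residuals are mutually independent. Given $X=x$ and $V=v$, the variables $S'$ and $T'$ are therefore independent candidates, started from $\alpha x+\beta v$ and $\beta x-\alpha v$.

Replacing both by their limits (6) makes $X'$ Gaussian with mean $ax$ and variance $s^2$, whatever the value of $v$. Total variation distance is subadditive over independent components and does not increase under measurable maps. Averaging over $v$ gives

$$d_m(x)\le E[d_k(\alpha x+\beta V)]+E[d_l(\beta x-\alpha V)].$$

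By the symmetry in (9), with $(\alpha,\beta)$ in place of $(a,s)$, the PDF of $\alpha x+\beta V$ at $u$ is

$$\frac1\beta\,\phi\!\left(\frac{u-\alpha x}{\beta}\right)=\frac{\phi(u)}{\beta\,\phi(x)}\,\phi\!\left(\frac{x-\alpha u}{\beta}\right)\le 2e^{x^2/2}\phi(u).$$

The same bound holds for $\beta x-\alpha V$. Thus $d_m(x)\le2e^{x^2/2}(\varepsilon_k+\varepsilon_l)\to0$, which proves (10). ∎

In particular, the density of the non-atomic part of the conditional distribution converges to (6) in $L^1$. The same two properties of total variation carry (10) to $n$ components and through Step II. For every Borel set $F$ and every $\mathbf x\in F$, the law of the next sample therefore converges in total variation to that of Algorithm II.
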